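\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\N}{\mathbb N}\newcommand{\Z}{\mathbb Z}\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathbf B}\newcommand{\cL}{\mathcal L}\newcommand{\cJ}{\mathcal J}
\newcommand{\bj}{\mathbf j}\newcommand{\bm}{\mathbf m}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{Sampling recovery in Besov spaces with mixed smoothness:\\
the sharp rate and logarithmic dependence on the dimension}
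\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moeller, Stasyuk and T.~Ullrich showed that $L_2$-recovery from function values
is polynomially tractable on the unweighted Besov spaces $\B^r_{p,\theta}(\T^d)$
with mixed smoothness $r=1/\theta-1/2$, where $0<\theta\le1$ and $2<p<\infty$.
For $\theta=1$ their bound requires about $d^4\varepsilon^{-2}$ samples, up to
logarithms in $d$ and $1/\varepsilon$. We prove that
$C\varepsilon^{-1/r}\log(2d)$ independent uniform samples suffice, with $C$
depending only on $p$ and $\theta$. This is the exact order in $\varepsilon$ for
every fixed $d$, and the exact order in $\varepsilon$ and $d$ jointly for small
$\varepsilon$ that is at least a fixed negative power of $d$. The proof combines
sample compression on several scales with dimension-free versions of the
Nikol'skii and Hausdorff--Young inequalities. We also obtain logarithmic
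dependence on $d$ for the previously excluded space $\B^{1/2}_{2,1}$, and the
curse of dimensionality for all $\theta>1$.
\end{abstract}

\noindent\textit{Keywords and phrases:} sampling recovery; tractability; mixed
smoothness; random points; sample compression.

\section{Introduction}

How many function values are needed to recover a function of $d$ variables up to
an error $\varepsilon$? For most classical smoothness classes in which all
variables are equally important, the answer is exponential in $d$. In this paper
we show that for a scale of Besov spaces with mixed smoothness it is logarithmic
in $d$, while the order in $\varepsilon$ is that of the univariate problem.

For a quasi-normed space $\mathbf F$ of continuous functions on the torus
$\T^d=[0,1)^d$, the non-linear sampling numbers are
\[
 \varrho_n(\mathbf F)_{L_2}:=\inf_{\bx_1,\dots,\bx_n\in\T^d}\
 \inf_{\varphi:\mathbb C^n\to L_2}\ \sup_{\|f\|_{\mathbf F}\le1}
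 \|f-\varphi(f(\bx_1),\dots,f(\bx_n))\|_{L_2}.
\]
Jahn, T.~Ullrich and Voigtlaender \cite{JUV} bounded these numbers by best
$m$-term widths in $L_\infty$; see Dai and Temlyakov \cite{DT} for related
results. Krieg \cite{Kr}, building on Rauhut and Ward \cite{RW}, used the Wiener
norm instead and obtained polynomial tractability for several unweighted
classes. Refinements are given in \cite{MSU2,ABG}, and lower bounds in
\cite{Mo}. The upper bounds in these papers rest on the restricted isometry
property or on universal discretization, and they inherit powers of $\log n$
from there. For general bounded orthonormal systems and random points such a
loss is unavoidable \cite{BLLMR}.

Our starting point is the paper \cite{MSU} by Moeller, Stasyuk and T.~Ullrich.
For $2\le p<\infty$, $0<\theta\le1$, $(p,\theta)\ne(2,1)$ and $r=1/\theta-1/2$
they proved
\begin{equation}\label{old}
 \varrho_n(\B^r_{p,\theta})_{L_2}\le C(p,\theta)\,d^{2/\theta}\,n^{-r}\log(dn)^{3/\theta-1},
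\end{equation}
see \cite[Sect.~5.1]{MSU}. This leaves open the true dependence on $d$, the true
rate in $n$, and the tractability of the case $(p,\theta)=(2,1)$. Such questions
depend on the choice of the norm, and we use exactly the norm of \cite{MSU}.

Our main result, Theorem~\ref{thm:main}, states that for $p>2$ and all $n,d\in\N$
\begin{equation}\label{new}
 c(p,\theta)\,n^{-r}\le\varrho_n(\B^r_{p,\theta})_{L_2}
 \le C(p,\theta)\Big(\frac{\log(2d)}{n}\Big)^{r}.
\end{equation}
Moreover, for every fixed $\alpha>0$,
\begin{equation}\label{sharp}
 \varrho_n(\B^r_{p,\theta})_{L_2}\asymp\Big(\frac{\log(2d)}{n}\Big)^{r}
 \qquad\text{whenever }\log(2d)\le n\le d^{\alpha},
\end{equation}
with constants independent of $n$ and $d$. The upper bound is attained by
independent uniform points and any interpolant from the unit ball. It follows
from a stable sampling inequality, Theorem~\ref{thm:ineq}.

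For fixed $d$ the same inequality gives the exact order
\[
 \varrho_n(\B^r_{p,\theta})_{L_2}\asymp n^{-r}(\log n)^{(d-1)(r+1/2-1/\theta)_+}
\]
for all $r>1/2$, $2<p<\infty$ and $0<\theta<\infty$ (Corollary~\ref{cor:fixed}).
That a small fine index can remove the logarithm was observed for Gelfand
numbers by Dirksen and T.~Ullrich \cite{DU}. The role of the condition $p>2$ for
random points parallels the isotropic result of Krieg and Sonnleitner \cite{KS}.

For $p=2$ we obtain \eqref{new} with an additional factor $\log^{2r}(2n)$ on the
right (Theorem~\ref{thm:p2}). In particular,
\[
 \varrho_n(\B^{1/2}_{2,1})_{L_2}\le C\,\sqrt{\log(2d)}\;n^{-1/2}\log(2n)
\]
with an absolute constant. The bound recorded for this space in \cite{MSU} is
$C(d)\,n^{-1/2}(\log n)^{3(d-1)/2}$. For $\theta>1$, exponentially many samples
are necessary (Proposition~\ref{prop:curse}). Two gaps remain. We do not
determine the power of $\log n$ for $p=2$, nor whether the factor $\log(2d)$ in
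\eqref{new} is needed when $n$ is superpolynomial in $d$.

Let us describe the proof. A bound with $\log d$ and several powers of $\log n$
already follows from Lemma~\ref{lem:nik}(i) below and \cite[Lem.~9]{Kr}. The
difficulty is to remove these powers without paying in $d$. We show that the
level sets of a function $f$ from the unit ball have short descriptions, so that
a random sample cannot miss them. If $f$ exceeds $2^k\|f\|_{L_2}$ on a set that
matters, then this is caused either by a part of $f$ with small norm or by
frequency blocks that involve at least $ck$ variables. Sets of such frequencies
have exponentially small additive energy (Lemma~\ref{lem:hy}). This allows us to
enclose the level set in a set that is larger by only a power of $k$ and is very
cheap to describe (Lemma~\ref{lem:cover}). Inside this set, one correction step
of a learning algorithm costs about $\log k$ bits instead of $\log n$. Since
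there are only $d$ variables, $\log k\lesssim\log(2d)$.

Several ingredients are borrowed. Sample compression is due to Littlestone and
Warmuth \cite{LW}, and Zhang \cite{Zh} derived covering numbers from mistake
bounds of online algorithms. Treating amplitude levels separately goes back to
Bourgain \cite{Bo} and Haviv and Regev \cite{HR}. Burstein, Iosevich and Krause
\cite{BIK1,BIK2} recently combined such levels with entropic descent and
counting; Lemma~\ref{lem:comp} is a block version of this mechanism. We also use
Maurey's empirical method \cite{Pi}. The main new step is Lemma~\ref{lem:cover}.

\medskip
\noindent{\bf Notation.} We write $\mu$ for the Lebesgue measure on $\T^d$,
$\|\cdot\|_p$ for the $L_p$-norm, $e_\bm(\bx)=\exp(2\pi\mathrm i\,\bm\cdot\bx)$
and $a_+=\max\{a,0\}$. For $\bj\in\Z^d$ let $|\bj|=\sum_i|j_i|$, and let $u(\bj)$
be the number of non-zero entries. Throughout, $\cL:=\log(2d)$. For
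$X=(\bx_1,\dots,\bx_n)$ we put $\|f\|_X^2=\frac1n\sum_i|f(\bx_i)|^2$. Constants
$c,C>0$ may change from line to line. They never depend on $n$, and except in
Corollary~\ref{cor:fixed} they do not depend on $d$.

\section{Sampling numbers and Besov spaces with mixed smoothness}

Let $I_0=\{0\}$ and $I_l=\{m\in\Z:2^{l-1}\le|m|<2^l\}$ for $l\in\N$. For
$\bj\in\N_0^d$ the block $I_\bj=I_{j_1}\times\dots\times I_{j_d}$ has $2^{|\bj|}$
elements. Put $D_\bj=\sum_{\bm\in I_\bj}e_\bm$ and $f_\bj=D_\bj*f$.

\begin{defi}
For $1<p<\infty$, $0<\theta\le\infty$ and $r>0$, the space $\B^r_{p,\theta}$
consists of all $f\in L_p(\T^d)$ with
\[
 \|f\|_{\B^r_{p,\theta}}:=\Big(\sum_{\bj\in\N_0^d}2^{r|\bj|\theta}\|f_\bj\|_p^\theta\Big)^{1/\theta}<\infty,
\]
with a supremum if $\theta=\infty$. We abbreviate
$\|f\|_{(p)}:=\|f\|_{\B^{1/2}_{p,1}}$.
\end{defi}

Let $V_\bj$ be the space of real-valued trigonometric polynomials with
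frequencies in $I_\bj$, and let $V_\cJ=\bigoplus_{\bj\in\cJ}V_\bj$ for finite
$\cJ\subset\N_0^d$. The part of $f$ that involves at least $U$ variables is
$f^{[U]}:=\sum_{u(\bj)\ge U}f_\bj$. Since
$\|f_\bj\|_\infty\le2^{|\bj|/2}\|f_\bj\|_2$, we have
\[
 \|f\|_\infty\le\|f\|_{(2)}\le\|f\|_{(s)}\le\|f\|_{(p)},\qquad 2\le s\le p.
\]

Let $\operatorname{rad}(X)$ be the supremum of $\|f\|_2$ over all $f$ in the unit
ball of $\B^r_{p,\theta}$ that vanish on $X$. We use the standard relation
\begin{equation}\label{rad}
 \inf_X\operatorname{rad}(X)\le\varrho_n(\B^r_{p,\theta})_{L_2}
 \le2^{\max\{1,1/\theta\}}\inf_X\operatorname{rad}(X).
\end{equation}
For the lower bound note that such $f$ and $-f$ give the same data. For the upper
bound take any interpolant from the unit ball. The next lemma reduces the case
$\theta\le1$ to $\theta=1$.

\begin{lem}\label{lem:interp}
Let $2\le p<\infty$, $0<\theta\le1$, $r=1/\theta-1/2$, $\vartheta=1/(2r)$ and
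$1/p_1=\vartheta/p+(1-\vartheta)/2$. Then
$\|f\|_{(p_1)}\le\|f\|_{\B^r_{p,\theta}}^\vartheta\|f\|_2^{1-\vartheta}$.
Consequently, $\|f\|_2\le C_1\|f\|_X+\varepsilon\|f\|_{(p_1)}$ implies
\[
 \|f\|_2\le2C_1\|f\|_X+(2\varepsilon)^{2r}\|f\|_{\B^r_{p,\theta}}.
\]
\end{lem}

\begin{proof}
We have $2^{|\bj|/2}\|f_\bj\|_{p_1}\le(2^{r|\bj|}\|f_\bj\|_p)^\vartheta\|f_\bj\|_2^{1-\vartheta}$.
Sum over $\bj$ and apply H\"older's inequality with
$\vartheta/\theta+(1-\vartheta)/2=1$. For the second claim, either
$\|f\|_2\le2C_1\|f\|_X$ or $\|f\|_2\le2\varepsilon\|f\|_{(p_1)}$.
\end{proof}

\section{Three classical inequalities revisited}

In the following inequalities each variable in which a block oscillates
contributes a fixed factor, and all other variables contribute the factor one.

\begin{lem}[Nikol'skii's inequality on blocks]\label{lem:nik}
{\rm(i)} For $2<s<\infty$ there is $\delta=\delta(s)>0$ such that
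$\|g\|_\infty\le2^{(1/2-\delta)|\bj|}\|g\|_s$ for all $d$, $\bj$ and
$g\in V_\bj$. For $s=2$ this holds with $\delta(2):=0$.

{\rm(ii)} For every $\beta>0$ there is $q=q(\beta)\ge2$ such that
$\|g\|_q^q\le\beta^{u(\bj)}2^{-|\bj|/2}$ for all $d$, $\bj$ and $g\in V_\bj$ with
$2^{|\bj|/2}\|g\|_2\le1$.
\end{lem}

\begin{proof}
(i) From $g=D_\bj*g$ we get $\|g\|_\infty\le\|g\|_s\prod_i\|D_{j_i}\|_{s'}$, where
$1/s+1/s'=1$. For $l\ge1$ the function $|D_l|$ is not constant, so
$\|D_l\|_{s'}<\|D_l\|_2=2^{l/2}$. The bound
\begin{equation}\label{dirichlet}
 |D_l(x)|\le\min\{2^l,\operatorname{dist}(x,\Z)^{-1}\}
\end{equation}
gives $\|D_l\|_{s'}\le C2^{l/s}$. Hence $\|D_l\|_{s'}\le2^{(1/2-\delta)l}$ for some
$\delta>0$ and all $l\ge0$.

(ii) Let $d=1$ and $\bj=l\ge1$. Then $|g|\le1$, so
$\|g\|_q^q\le\|g\|_2^2\le2^{-l}$ for all $q\ge2$. This settles all but finitely
many $l$. For each remaining $l$ we have $|g|<1$ almost everywhere, because $g$
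is a real trigonometric polynomial with mean zero. Thus $\|g\|_q^q$ decreases to
zero as $q\to\infty$, uniformly on the compact set of admissible $g$ by Dini's
theorem. This proves the case $d=1$. Since $q\ge2$, Minkowski's integral
inequality shows that the constants in $L_2$--$L_q$ inequalities multiply under
tensor products.
\end{proof}

\begin{lem}[Littlewood--Paley inequality]\label{lem:lp}
For $2<s<\infty$ there is $C_s\ge1$ such that
$\|f\|_s^2\le\sum_\bj C_s^{u(\bj)}\|f_\bj\|_s^2$ for every $d$ and every real
trigonometric polynomial $f$.
\end{lem}

\begin{proof}
Let $d=1$ and write $f=a+g$ with $\int g=0$. If $a\ne0$, the function
$\tau\mapsto\|a+\tau g\|_s^2$ has derivative zero at $0$, and its second
derivative is at most $2(s-1)\|g\|_s^2$ by H\"older's inequality. So
$\|f\|_s^2\le a^2+(s-1)\|g\|_s^2$, which is also true for $a=0$. The classical
Littlewood--Paley theorem gives
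$\|g\|_s^2\le C\|\sum_{l\ge1}f_l^2\|_{s/2}\le C\sum_{l\ge1}\|f_l\|_s^2$. For
$d>1$ apply the univariate inequality in $x_1$, take the $L_{s/2}$-norm in the
other variables, and continue with $x_2,\dots,x_d$ in each summand.
\end{proof}

The third inequality is the source of our gain. It is related to the stability
of the Hausdorff--Young inequality, see Fournier \cite{Fo}, and to bounds for
additive energies in the discrete cube, see Kane and Tao \cite{KT}.

\begin{lem}[Hausdorff--Young inequality]\label{lem:hy}
There is an absolute constant $\rho<1$ with the following property. If
$(b_\bm)_{\bm\in\Z^d}$ is finitely supported and even in each coordinate, then
\[
 \Big\|\sum_\bm b_\bm e_\bm\Big\|_4^{4/3}\le\sum_\bm\rho^{u(\bm)}|b_\bm|^{4/3}.
\]
\end{lem}

\begin{proof}
Let $d=1$. Normalize so that $P_m=|b_m|^{4/3}$ is a probability distribution, and
let $\zeta,\zeta'$ be independent with this symmetric law. Put
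$\Delta(z)^2=\sum_m(\sqrt{P_m}-\sqrt{P_{m+z}})^2$. By symmetry and the
Cauchy--Schwarz inequality,
\begin{align*}
 \Big\|\sum_mb_me_m\Big\|_4^4
 &\le\sum_{m_1+\dots+m_4=0}(P_{m_1}P_{m_2}P_{m_3}P_{m_4})^{3/4}\\
 &\le\sum_{m_1+\dots+m_4=0}P_{m_1}P_{m_2}\sqrt{P_{m_3}P_{m_4}}
 =1-\tfrac12\,\E\,\Delta(\zeta+\zeta')^2 .
\end{align*}
We may assume $a:=1-P_0>0$. Let $R\ge1$ be a median of $|\zeta|$ conditioned on
$\zeta\neq0$. Then $[-R,R]$ has mass at least $1/2$, and
$\Prob(|\zeta+\zeta'|\ge R)\ge a/4$ by symmetry. If $|z|\ge R$, then $[-R,R]$ and
its translates by $3z$ and $6z$ are disjoint, so one of the translates has mass
at most $1/4$. Since $\Delta$ is subadditive,
$6\Delta(z)\ge2^{-1/2}-1/2>1/5$. The last display is therefore at most
$1-a/7200$. Taking cube roots gives the claim with $\rho=1-1/21600$.

For $d>1$ apply this in $x_1$ with the other variables fixed, take the $L_3$-norm
in those variables, and use the triangle inequality and induction.
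\end{proof}

\section{A sampling inequality for random points in $L_2$}

Let $\bz_1,\dots,\bz_{2n}$ and $\by_1,\by_2,\dots$ be independent uniform points
in $\T^d$, and put $[2n]=\{1,\dots,2n\}$. Choose one index from each pair
$\{2i-1,2i\}$ by independent fair coins. Let $T$ be the set of chosen indices and
$T'$ its complement. Our sample is $X=(\bz_a)_{a\in T}$. Conditionally on the
coins and on $X$, the points $\bz_a$, $a\in T'$, and the $\by_i$ are still
independent and uniform. They are used only in the proof.

A \emph{decoder} is a fixed measurable rule that assigns a subset of $[2n]$ to
each binary string. It may use all $\bz_a$ and $\by_i$, but not the coins.

\begin{lem}\label{lem:bal}
Fix a decoder and $\xi\ge1$. With probability at least $1-e^{-\xi}$, for every
$N$ and every set $E$ decoded from a string of length at most $N$,
\begin{equation}\label{bal}
 \#(E\cap T')\le3\,\#(E\cap T)+6(N+\xi),\qquad \#E\le4\,\#(E\cap T')+6(N+\xi).
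\end{equation}
\end{lem}

\begin{proof}
Condition on all points. For a string of length $N$ put $x=2N+\xi+2$. By
Hoeffding's inequality,
$|\#(E\cap T)-\#(E\cap T')|\le\sqrt{2x\,\#E}\le\#E/2+x$ with probability at least
$1-2e^{-x}$. This implies \eqref{bal}. Finally,
$\sum_{N\ge0}2^{N+1}e^{-2N-\xi-2}\le e^{-\xi}$.
\end{proof}

All our codes are self-delimiting, so they can be concatenated. An integer
$m\ge1$ takes $C\log(2m)$ bits. A block index $\bj$, written as a list of $|\bj|$
coordinates, takes $C(1+|\bj|)\cL$ bits. If a set $P\subset[2n]$ has already been
decoded, then a multiset $Y$ of elements of $P\times\{\pm1\}$ takes at most
\begin{equation}\label{code}
 C\big(1+\#Y\log(2/\eta)+\eta\,\#P\big)\quad\text{bits, for every }0<\eta\le1 .
\end{equation}
Indeed, write $M=\#Y$ in unary and then the position of $Y$ among the at most
$\binom{2\#P+M}{M}\le(1+\eta)^{2\#P+M}\eta^{-M}$ possibilities.

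The next lemma approximates a function on given sets of points, one scale after
the other. All scales share a single budget, and the order of the corrections
within a scale need not be recorded.

\begin{lem}[Compression]\label{lem:comp}
Let $2\le s<\infty$, $\delta=\delta(s)$, and let $\cJ$ be finite. For
$1\le k\le k^*$ let $P_k\subset[2n]$ and $\tau_k>0$, and let
$0\le U_1\le\dots\le U_{k^*}$. For every $f\in V_\cJ$ with $\|f\|_{(s)}\le1$ there
are multisets $Y_k$ of elements of $P_k\times\{\pm1\}$ and functions $g_k$ such
that:
\begin{itemize}
\item[\rm(a)] $|f^{[U_k]}(\bz_a)-g_k(\bz_a)|\le\tau_k$ for all $a\in P_k$;
\item[\rm(b)] $g_k$ is computed from $Y_k,\dots,Y_{k^*}$ by a rule that depends
only on $s$, $\cJ$, the points $\bz_a$ and the numbers $\tau_i,U_i$;
\item[\rm(c)] $Y_k$ is empty if $U_k>d$, and for every $k$ (with $\max\emptyset=0$)
\[
 \sum_{i\ge k}\tau_i^2\,\#Y_i\le
 12\Big(1+\cL\max\big\{|\bj|4^{-\delta|\bj|}:\bj\in\cJ,\ u(\bj)\ge U_k\big\}\Big).
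\]
\end{itemize}
For $s>2$ the right-hand side in {\rm(c)} is at most $C(s)(1+2^{-\delta U_k}\cL)$.
\end{lem}

\begin{proof}
\emph{Step 1.} Let $\Omega$ be the compact convex set of all
$w=(\lambda_\bj,h_\bj)_{\bj\in\cJ}$ with $h_\bj\in V_\bj$,
$2^{|\bj|/2}\|h_\bj\|_s\le\lambda_\bj$ and $\sum_\bj\lambda_\bj\le1$. Put
$|w|=\sum_\bj\|h_\bj\|_\infty$ and $\pi_\bj=\frac12(2d)^{-|\bj|}$. There are at
most $d^l$ indices with $|\bj|=l$, so $\sum_\bj\pi_\bj\le1$. With $0/0=0$ define
\[
 R(w)=\sum_\bj\frac{2^{|\bj|}\|h_\bj\|_2^2}{\lambda_\bj}
 +\sum_\bj4^{-\delta|\bj|}\Big(\lambda_\bj\log\frac{\lambda_\bj}{\pi_\bj}-\lambda_\bj+\pi_\bj\Big).
\]
This function is continuous and non-negative on $\Omega$. Consider a segment in
$\Omega$ with direction $\dot w$, and omit the blocks in which $\lambda_\bj$
vanishes identically. In the interior of the segment,
\[
 R''=\sum_\bj\frac{2\cdot2^{|\bj|}\|\dot h_\bj-\dot\lambda_\bj h_\bj/\lambda_\bj\|_2^2
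 +4^{-\delta|\bj|}\dot\lambda_\bj^2}{\lambda_\bj}
 \ge\frac12\sum_\bj\frac{\|\dot h_\bj\|_\infty^2}{\lambda_\bj}\ge\frac12|\dot w|^2 .
\]
Here we used $\|h_\bj/\lambda_\bj\|_\infty\le2^{-\delta|\bj|}$ from
Lemma~\ref{lem:nik}(i), and then $\sum\lambda_\bj\le1$. The formula also shows
that $R$ is strictly convex. For a linear functional $\Theta$ let $w_\Theta$ be
the minimizer of $R-\Theta$ on $\Omega$. Then
\begin{equation}\label{strong}
 (R-\Theta)(w)\ge(R-\Theta)(w_\Theta)+\tfrac14|w-w_\Theta|^2,\qquad w\in\Omega .
\end{equation}

\emph{Step 2.} Put $\ell_{i,a}(w)=\sum_{u(\bj)\ge U_i}h_\bj(\bz_a)$, so that
$|\ell_{i,a}(w)|\le|w|$. Start with $\Theta=0$ and run through the stages
$i=k^*,\dots,1$. In stage $i$, as long as there is
$(a,\sigma)\in P_i\times\{\pm1\}$ with
\[
 \sigma\big(f^{[U_i]}(\bz_a)-\ell_{i,a}(w_\Theta)\big)>\tau_i,
\]
add one such pair to $Y_i$ and replace $\Theta$ by
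$\Theta'=\Theta+\frac{\tau_i}2\sigma\ell_{i,a}$. At the end of the stage let
$g_i$ be the sum of the components $h_\bj$ of $w_\Theta$ with $u(\bj)\ge U_i$. If
the procedure terminates, (a) and (b) hold. No correction is made when $U_i>d$.

Fix $k$. Let $w^*\in\Omega$ have components $(2^{|\bj|/2}\|f_\bj\|_s,f_\bj)$ for
$u(\bj)\ge U_k$, and zero otherwise. Then $\ell_{i,a}(w^*)=f^{[U_i]}(\bz_a)$ for
all $i\ge k$. The potential $\Psi(\Theta)=(R-\Theta)(w^*)-\min_\Omega(R-\Theta)$
is non-negative. By \eqref{strong}, a correction in a stage $i\ge k$ gives
\[
 \Psi(\Theta')-\Psi(\Theta)\le-\frac{\tau_i}2\sigma\ell_{i,a}(w^*-w_\Theta)
 +\max_{x\ge0}\Big(\frac{\tau_i}2x-\frac{x^2}4\Big)\le-\frac{\tau_i^2}4 .
\]
So the procedure terminates, and
$\sum_{i\ge k}\tau_i^2\#Y_i\le4\Psi(0)\le4R(w^*)$. The first sum in $R(w^*)$ is
at most $1$. Since $\log(1/\pi_\bj)=\log2+|\bj|\cL$, the second is at most $2$
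plus $\cL$ times the maximum in (c).
\end{proof}

We come to the key lemma. By Chebyshev's inequality the level set below has
measure at most $C4^{-k}$. We cover most of it by a set whose measure exceeds
this bound by a power of $k$, using far fewer than $t^{-2}\cL$ bits.

\begin{lem}[Covering a level set]\label{lem:cover}
Let $2<s<\infty$ and $\gamma>0$. There are $k_1$ and $C$, depending only on $s$
and $\gamma$, with the following property. Let $k\ge k_1$ be an integer,
$\varepsilon>0$ and $t=2^{k-3}\varepsilon$. Let $F=F^{[\gamma k]}$ be a real
trigonometric polynomial with $\|F\|_{(s)}\le1$ and $\|F\|_2\le\varepsilon$. Then
there is a random string of length $N$, depending on $F$, the $\by_i$ and further
independent randomness, which describes a set $A\subset\T^d$ such that
\[
 \E\,\mu\big(\{|F|>t/4\}\setminus A\big)\le Ck^{-2}4^{-k},\qquad
 \E\,\mu(A)\le Ck^{14}4^{-k},\qquad \E N\le Ck^{-3}t^{-2}\cL .
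\]
The rule that turns the string into $A$ uses only $d,k,\varepsilon$ and the
$\by_i$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:nik}(i), $\|F\|_\infty\le2^{-\delta\gamma k}$. If $t^2>k^{-9}$
and $k_1$ is large, the level set is empty, and we take $A=\emptyset$ and the
empty string. So assume $t^2\le k^{-9}$, and put
$M=\lceil k^{-9}t^{-2}\rceil\le2k^{-9}t^{-2}$.

\emph{Step 1. A kernel.} Let $\kappa_\bj=\min\{2^{-|\bj|/2}\|F_\bj\|_2,\varepsilon^2\}$
and $K=\sum\kappa_\bj D_\bj$. Sums over $\bj$ in this proof run over the blocks
with $F_\bj\ne0$. The Fourier coefficients of $K$ lie in $[0,\varepsilon^2]$, and
their sum is $K(0)=\sum\kappa_\bj2^{|\bj|}\le1$. Hence, using Lemma~\ref{lem:hy}
for the second bound,
\begin{equation}\label{kernel}
 \|K\|_2^2\le\varepsilon^2,\qquad \|K\|_4^4\le\rho^{3\gamma k}\varepsilon^2,\qquad
 \sum_\bj\frac{\|F_\bj\|_2^2}{\kappa_\bj}\le\|F\|_{(2)}+\frac{\|F\|_2^2}{\varepsilon^2}\le2 .
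\end{equation}

\emph{Step 2. One round.} Let $G\subset\{|F|>t/4\}$ satisfy
$\mu(G)>k^{-2}4^{-k}$, so that $\varepsilon^2/\mu(G)\le64k^2t^2$. Scan the unused
part of the sequence $(\by_i)$ until $M$ points $\by'_1,\dots,\by'_M$ in $G$ have
been found. They are independent and uniform in $G$. Put
\[
 \sigma_i=\operatorname{sgn}F(\by_i'),\qquad
 h=\frac1M\sum_{i=1}^M\sigma_iK(\cdot-\by_i'),\qquad
 \nu=\frac{\mathbf 1_G\operatorname{sgn}F}{\mu(G)},\qquad \bar h=\E h=K*\nu .
\]
By \eqref{kernel} and the Cauchy--Schwarz inequality,
$t^2/16\le\langle F,\nu\rangle^2\le2\langle\bar h,\nu\rangle$. So the mean of
$|\bar h|$ over $G$ is at least $t^2/32$. Since
$\|\bar h\|_2^2\le\varepsilon^4/\mu(G)$, the mean of $\bar h^2$ over $G$ is at most
$Ck^4t^4$. By the Paley--Zygmund inequality, the set
$G'=G\cap\{|\bar h|\ge t^2/64\}$ has measure at least $ck^{-4}\mu(G)$.

For every $\bx$ and for large $k_1$, the second bound in \eqref{kernel} gives
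\[
 \E K(\bx-\by_1')^4\le64\rho^{3\gamma k}k^2t^2\le k^{-27}t^2\le M^3t^8 .
\]
Therefore $\E(h(\bx)-\bar h(\bx))^4\le3(\operatorname{Var}h(\bx))^2+16t^8$. For
$\bx\in G'$ this yields $\E h(\bx)^4\le C(\E h(\bx)^2)^2$. A second application of
the Paley--Zygmund inequality shows that
\begin{equation}\label{anti}
 \Prob\big(|h(\bx)|\ge t^2/128\big)\ge c_1,\qquad \bx\in G',
\end{equation}
with an absolute constant $c_1>0$. We also have
\begin{equation}\label{hL2}
 \E\|h\|_2^2\le\frac{\varepsilon^4}{\mu(G)}+\frac{\varepsilon^2}{M}\le Ck^94^{-k}t^4 .
\end{equation}
Write $h_\bj=\kappa_\bj H_\bj$, where $H_\bj=\frac1M\sum_i\sigma_iD_\bj(\cdot-\by'_i)$.
Since $\sum\kappa_\bj2^{|\bj|}\le1$,
\[
 \E\|h\|_{(2)}^2\le\E\sum_\bj\kappa_\bj\|H_\bj\|_2^2
 \le\frac{K(0)}M+\langle K*\nu,\nu\rangle\le Ck^9t^2 .
\]
Thus $\|h\|_{(2)}>k^5t$ has probability at most $C/k\le c_1/2$. On this event
replace $h$ by $0$. Then \eqref{hL2} still holds, \eqref{anti} holds with
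$c_1/2$, and always $\|h\|_{(2)}\le k^5t$. In particular,
\begin{equation}\label{shrink}
 \E\,\mu\big(G\setminus\{|h|\ge t^2/128\}\big)\le(1-ck^{-4})\,\mu(G).
\end{equation}

\emph{Step 3. Describing $h$.} Record the signs $\sigma_i$ and the gaps between
the positions of the $\by_i'$ in the sequence. The gaps have mean
$1/\mu(G)\le k^24^k$, so this takes at most $CMk$ bits in expectation. These data
determine $H_\bj$ for every block, and hence
$v_\bj=H_\bj/(2^{|\bj|/2}\|H_\bj\|_2)$, with $v_\bj=0$ if $H_\bj=0$. We have
$h=\sum a_\bj v_\bj$ with $a_\bj\ge0$ and $\sum a_\bj\le k^5t$.

Let $\zeta$ equal $k^5t|\bj|v_\bj$ with probability $a_\bj/(k^5t|\bj|)$, and zero
with the remaining probability. Let $\tilde h$ be the mean of $M$ independent
copies of $\zeta$. The expected value of $|\bj|$ in one draw is at most one, so
recording the draws takes at most $CM\cL$ bits in expectation. The string now
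determines $\tilde h$.

Take $q=q(8^{-1/\gamma})$ from Lemma~\ref{lem:nik}(ii). As $u(\bj)\ge\gamma k$, we
have $|\bj|^q\|v_\bj\|_q^q\le C8^{-k}$. Since $\E\zeta=h$, the
Marcinkiewicz--Zygmund inequality, applied pointwise and integrated, gives
\[
 \E\|\tilde h-h\|_q^q\le CM^{-q/2}\,\E\|\zeta\|_q^q\le C(k^{10}t^2)^q8^{-k}.
\]
Consequently,
\begin{equation}\label{maurey}
 \E\,\mu\{|\tilde h-h|>t^2/512\}\le Ck^{10q}8^{-k}\le Ck^{-7}4^{-k}.
\end{equation}

\emph{Step 4. Iteration.} Start with $G=\{|F|>t/4\}$. Perform a round, remove
$\{|h|\ge t^2/128\}$ from $G$, and repeat. Stop when $\mu(G)\le k^{-2}4^{-k}$ or
after $k^5$ rounds; one bit per round records the stopping. By \eqref{shrink} the
final set $G$ has expected measure at most $k^{-2}4^{-k}+Ce^{-ck}4^{-k}$.

Let $A$ be the union of the sets $\{|\tilde h|\ge t^2/256\}$ over all rounds.
Outside the exceptional set in \eqref{maurey}, each of them contains
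$\{|h|\ge t^2/128\}$ and is contained in $\{|h|\ge t^2/512\}$. The first inclusion
proves the first claim. The second inclusion and \eqref{hL2} give
$\E\mu(A)\le Ck^5k^94^{-k}$. Finally,
$\E N\le Ck^5M(k+\cL)\le Ck^{-3}t^{-2}\cL$.
\end{proof}

\begin{theorem}[Sampling inequality]\label{thm:ineq}
Let $2<p<\infty$, $0<\theta\le1$ and $r=1/\theta-1/2$. There is $C=C(p,\theta)$
such that the following holds for all $n,d\in\N$ and $\xi\ge1$. If $X$ consists of
$n$ independent uniform points in $\T^d$, then with probability at least
$1-2e^{-\xi}$,
\[
 \|f\|_2\le200\,\|f\|_X+C\Big(\frac{\log(2d)+\xi}{n}\Big)^r\|f\|_{\B^r_{p,\theta}}
 \qquad\text{for all }f\in\B^r_{p,\theta}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1. Reductions.} Put $\Lambda=C_0(\cL+\xi)$ and
$\varepsilon=\sqrt{\Lambda/n}$. The large constant $C_0=C_0(p)$ is chosen last,
and no other constant depends on it. It suffices to show, for each finite $\cJ$,
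that with probability at least $1-2e^{-\xi}$
\begin{equation}\label{goal}
 \|f\|_2\le50\|f\|_X+\varepsilon\|f\|_{(p)}\qquad\text{for all }f\in V_\cJ .
\end{equation}
Indeed, these events decrease as $\cJ$ increases, and block expansions converge
uniformly. Complex functions are split into real and imaginary parts, which
doubles the constants. Lemma~\ref{lem:interp} then gives all $\theta\le1$,
because $p_1>2$. We may assume $\varepsilon<1$.

Step 3 defines a decoder that does not depend on $f$. Condition on the coins and
on a sample $X$ for which \eqref{goal} fails. We show that \eqref{bal} then fails
with conditional probability at least $1/2$. By Lemma~\ref{lem:bal} this proves
the theorem. Fix $f\in V_\cJ$ with
\[
 \|f\|_2=\varepsilon,\qquad\|f\|_{(p)}\le1,\qquad\|f\|_X\le\varepsilon/50 .
\]
Let $t_k=2^{k-3}\varepsilon$ for $1\le k\le k^*$, where $k^*$ is the last index
with $t_k\le1$. Then $nt_k^2=4^{k-3}\Lambda$ and
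$\sum_{k\le i}t_k^2\le\frac43t_i^2$. Moreover,
\begin{equation}\label{levels}
 \frac34\sum_kt_k^2\mathbf 1_{\{|v|>t_k\}}\le v^2\le
 \frac{\varepsilon^2}{16}+4\sum_kt_k^2\mathbf 1_{\{|v|>t_k\}},
\end{equation}
where the left inequality holds for all real $v$ and the right one for $|v|\le1$.

\emph{Step 2. Splitting $f$.} Define $s\in(2,p)$ by $2/s=1/2+1/p$, and choose
$\gamma>0$ with $(4C_s)^{\gamma s}\le2^{s-2}$. For each $k$ write
\[
 f=f_k^\hi+f_k^\sharp+f_k^\flat,\qquad f_k^\hi=f^{[\gamma k]}.
\]
Here $f_k^\sharp$ collects the blocks with $u(\bj)<\gamma k$ and
$\|f_\bj\|_s>2^{\gamma k}\|f_\bj\|_2$, and $f_k^\flat$ collects the remaining ones.
H\"older's inequality $\|f_\bj\|_s^2\le\|f_\bj\|_2\|f_\bj\|_p$ shows that
$\|f_k^\sharp\|_{(s)}\le2^{-\gamma k}$. Lemma~\ref{lem:lp} gives
$\|f_k^\flat\|_s\le(4C_s)^{\gamma k/2}\varepsilon$, and hence
\[
 \mu\{|f_k^\flat|>t_k/8\}\le C4^{-k}2^{-k(s-2)/2}\le Ck^{-2}4^{-k}.
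\]

Let $k_0\ge k_1$ be a constant depending only on $p$, to be fixed in a moment.
For $k\ge k_0$ let $A_k$ be the set from Lemma~\ref{lem:cover} for $F=f_k^\hi$,
let $N(A_k)$ be the length of its string, and put
\[
 O_k=\{|f_k^\flat|>t_k/8\}\cup\big(\{|f_k^\hi|>t_k/4\}\setminus A_k\big).
\]
Then $\E\mu(O_k)\le Ck^{-2}4^{-k}$. For $k<k_0$ put $O_k=\emptyset$. For
$G\subset\T^d$ let $\#'G$ be the number of $a\in T'$ with $\bz_a\in G$. The sets
just defined are independent of these points. We claim that, with probability at
least $1/2$,
\begin{gather}
 \frac\Lambda2\le\sum_{a\in T'}f(\bz_a)^2\le2\Lambda,\qquad
 \sum_kt_k^2\,\#'O_k\le\frac\Lambda{100},\label{ev1}\\
 \sum_{k\ge k_0}k^{-16}t_k^2\,\#'\big(A_k\cup\{|f_k^\sharp|>t_k/8\}\big)\le C\Lambda,\qquad
 \sum_{k\ge k_0}t_k^2N(A_k)\le C\cL .\label{ev2}
\end{gather}
The first sum has mean $\Lambda$ and variance at most $\Lambda$, since $|f|\le1$.
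The second has mean at most $C\Lambda/k_0$, and we fix $k_0$ so that this is at
most $\Lambda/800$. The last two have means at most $C\Lambda$ and $C\cL$, by
Lemma~\ref{lem:cover} and $\|f_k^\sharp\|_2\le\varepsilon$. By the inequalities of
Chebyshev and Markov, each of the four statements fails with probability at most
$1/8$. It remains to show that \eqref{ev1}, \eqref{ev2} and \eqref{bal} cannot
hold together.

\emph{Step 3. The message.} From now on we view functions and sets on $\T^d$ as
functions and sets on $[2n]$, through $a\mapsto\bz_a$. We apply
Lemma~\ref{lem:comp} in three ways.

First, for each $k\ge k_0$ separately, apply it to $2^{\gamma k}f_k^\sharp$ with a
single scale, the set $[2n]$, $U=0$ and $\tau=2^{\gamma k}t_k/16$. After rescaling
we obtain $Y_k^\sharp$ and $g_k^\sharp$ with
\begin{equation}\label{b1}
 |f_k^\sharp-g_k^\sharp|\le t_k/16\ \text{ on }[2n],\qquad
 t_k^2\,\#Y_k^\sharp\le C4^{-\gamma k}\cL .
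\end{equation}
Put $P_k=A_k\cup\{|g_k^\sharp|>3t_k/16\}$ for $k\ge k_0$, and $P_k=\emptyset$
otherwise.

Second, apply it to $f$ with these sets, $U_k=\gamma k$ and $\tau_k=t_k/16$. We
obtain $Y_k^\hi$ and $g_k^\hi$ with
\begin{equation}\label{b2}
 |f_k^\hi-g_k^\hi|\le t_k/16\ \text{ on }P_k,\qquad
 \sum_{k\ge i}t_k^2\,\#Y_k^\hi\le C(1+2^{-\delta\gamma i}\cL)\quad(i\ge1).
\end{equation}
Put $E_k=P_k\cap\{|g_k^\hi+g_k^\sharp|>t_k/2\}$ for $k\ge k_0$, and $E_k=[2n]$
otherwise. Let $k\ge k_0$. On $P_k\setminus O_k$ we have
$|f-g_k^\hi-g_k^\sharp|\le t_k/4$. If $|f|>t_k$ at an index outside $O_k$, then
$|f_k^\hi|$ or $|f_k^\sharp|$ exceeds $t_k/4$ there, so the index lies in $P_k$.
Hence
\begin{equation}\label{incl}
 \{|f|>t_k\}\setminus O_k\subset E_k\subset\{|f|>t_k/4\}\cup O_k,\qquad k\ge k_0 .
\end{equation}

Third, apply it to $f$ with the sets $E_k$, $U_k=0$ and $\tau_k=t_k/4$. We obtain
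$Y_k$ and $g_k$ with
\begin{equation}\label{b3}
 |f-g_k|\le t_k/4\ \text{ on }E_k,\qquad\sum_kt_k^2\,\#Y_k\le C\cL .
\end{equation}
The sets $S_k=E_k\cap\{|g_k|>t_k/2\}$ satisfy, for all $k$,
\begin{equation}\label{Sk}
 \{|f|>t_k\}\setminus O_k\subset S_k\subset\{|f|>t_k/4\}.
\end{equation}

The message lists the scales in the order $k=k^*,\dots,1$. For $k\ge k_0$ it
contains the string for $A_k$, then $Y_k^\sharp$ coded within $[2n]$, then
$Y_k^\hi$ coded within $P_k$, and then $Y_k$ coded within $E_k$. For $k<k_0$ it
contains only $Y_k$. By Lemma~\ref{lem:comp}(b), the sets $P_k$, $E_k$ and $S_k$
can be computed as soon as $Y_k^\sharp$, $Y_k^\hi$ and $Y_k$, respectively, have
been read. This defines the decoder: it outputs the corresponding set if the
string ends at one of these places, and $\emptyset$ otherwise. It uses neither $f$
nor the coins.

\emph{Step 4. The message is short.} Let $n_k$ be the length of the part for scale
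$k$, and put
\[
 N_k=\sum_{i\ge k}n_i,\qquad
 W=\sum_kt_k^2(N_k+\xi)\le\frac43\Big(\sum_kt_k^2n_k+\xi\Big).
\]
Assume \eqref{bal}. We have $P_k\subset A_k\cup\{|f_k^\sharp|>t_k/8\}$ for
$k\ge k_0$. So the second inequality in \eqref{bal}, together with \eqref{ev2} for
$P_k$ and with \eqref{incl}, \eqref{levels}, \eqref{ev1} for $E_k$, gives
\begin{equation}\label{sizes}
 \sum_kk^{-16}t_k^2\,\#P_k+\sum_kt_k^2\,\#E_k\le C(\Lambda+W).
\end{equation}
The scales $k<k_0$ contribute at most $4^{k_0}\Lambda$ here. Since $Y_k^\hi$ is
empty for $k>d/\gamma$, it follows from \eqref{b2} that
\begin{equation}\label{logk}
 \sum_k(\log k)\,t_k^2\,\#Y_k^\hi\le\sum_{i\le d/\gamma}\frac1i\sum_{k\ge i}t_k^2\,\#Y_k^\hi
 \le C\sum_{i\le d/\gamma}\frac{1+2^{-\delta\gamma i}\cL}{i}\le C\cL .
\end{equation}
Let $0<\eta\le1$. Use \eqref{code} with $\eta8^{-k}$ for $Y_k^\sharp$, with
$\eta k^{-16}$ for $Y_k^\hi$, and with $\eta$ for $Y_k$. Omitting the terms that
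are absent for $k<k_0$, we get
\begin{align*}
 n_k\le N(A_k)+C\Big(1&+\big(k+\log\tfrac2\eta\big)\#Y_k^\sharp
 +\big(\log k+\log\tfrac2\eta\big)\#Y_k^\hi+\log\tfrac2\eta\;\#Y_k\\
 &+\eta\big(8^{-k}n+k^{-16}\#P_k+\#E_k\big)\Big).
\end{align*}
Multiply by $t_k^2$ and sum, using \eqref{ev2}, \eqref{b1}, \eqref{b2},
\eqref{b3}, \eqref{sizes} and \eqref{logk}. This yields
\[
 W\le C\big(\cL\log(2/\eta)+\xi+\eta\Lambda+\eta W\big)
\]
with $C=C(p)$. Choosing first $\eta$ small and then $C_0$ large, we obtain
$W\le\Lambda/100$.

\emph{Step 5. The contradiction.} By \eqref{Sk}, \eqref{levels} and
$\|f\|_X\le\varepsilon/50$,
\[
 \sum_kt_k^2\,\#(S_k\cap T)\le\frac{64}3\,n\|f\|_X^2\le\frac\Lambda{100}.
\]
Now \eqref{ev1}, \eqref{levels}, \eqref{Sk} and the first inequality in
\eqref{bal} give
\[
 \frac\Lambda2\le\frac\Lambda{16}+4\sum_kt_k^2\big(\#'O_k+\#(S_k\cap T')\big)
 \le\frac\Lambda{16}+\frac{4\Lambda}{100}+\frac{12\Lambda}{100}+24W<\frac\Lambda2 .
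\]
This contradiction completes the proof.
\end{proof}

\begin{rem*}
Theorem~\ref{thm:ineq} is false for $p=2$, even for $d=1$. With probability
tending to one the sample leaves a gap of length $c\log(n)/n$. A smooth bump on
this gap satisfies $\|f\|_2\ge c(\log(n)/n)^r\|f\|_{\B^r_{2,\theta}}$.
\end{rem*}

\section{Application -- sampling numbers of Besov spaces}

\begin{theorem}\label{thm:main}
Let $2\le p<\infty$, $0<\theta\le1$, $r=1/\theta-1/2$ and $n,d\in\N$.
\begin{itemize}
\item[\rm(i)] If $p>2$, then
$\varrho_n(\B^r_{p,\theta})_{L_2}\le C(p,\theta)\,(\log(2d)/n)^r$.
\item[\rm(ii)] We have $\varrho_n(\B^r_{p,\theta})_{L_2}\ge c(p,\theta)\,n^{-r}$.
\item[\rm(iii)] If $\alpha>0$ and $n\le d^\alpha$, then
$\varrho_n(\B^r_{p,\theta})_{L_2}\ge c(p,\theta,\alpha)\min\{1,\log(2d)/n\}^r$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{rad} and Theorem~\ref{thm:ineq} with $\xi=1$.

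For (ii) we prove a bound that is valid for all $r>0$ and $0<\theta<\infty$. Let
$\cJ$ consist of $b$ indices with $|\bj|=l$, where $b2^l\ge2n$. Given $n$ nodes
$X$, let $f$ be a standard Gaussian vector, with respect to the $L_2$-norm, in the
subspace of $V_\cJ$ that vanishes on $X$. Then $\E\|f\|_2^2\ge b2^l/2$. Each value
$f_\bj(\bx)=\langle f,D_\bj(\bx-\cdot)\rangle$ is Gaussian with variance at most
$2^l$. So $\E\|f_\bj\|_p^v\le C2^{lv/2}$ for $v=\max\{p,\theta\}$, and the
inequality between power means gives
$\E\|f\|_{\B^r_{p,\theta}}^2\le C4^{rl}b^{2/\theta}2^l$. Comparing the two
expectations,
\begin{equation}\label{gauss}
 \operatorname{rad}(X)\ge c\,2^{-rl}b^{1/2-1/\theta}.
\end{equation}
Taking $b=1$ and $2n\le2^l<4n$ proves (ii).

For (iii) we may assume, by (ii), that $d$ is large in terms of $\alpha$. Put
$l=\lceil\alpha\rceil+1$. There are $N=\binom dl\ge4n\sqrt d$ frequencies
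$\bm\in\{0,1\}^d$ with $|\bm|=l$, and they lie in different blocks. A function
$f=\sum a_\bm e_\bm$ with these frequencies has $\|f\|_2=\|a\|_{\ell_2}$ and
$\|f\|_{\B^r_{p,\theta}}=2^{rl}\|a\|_{\ell_\theta}$. Vanishing on $X$ imposes at
most $m=2n$ real linear conditions on $a\in\mathbb R^N$. By \cite[Thm.~1.1]{FPRU},
every subspace of $\mathbb R^N$ of codimension at most $m<N$ contains $a\neq0$
with $\|a\|_{\ell_2}\ge c(\theta)\min\{1,\log(eN/m)/m\}^r\|a\|_{\ell_\theta}$.
This proves (iii).
\end{proof}

For fixed dimension we can leave the line $r=1/\theta-1/2$.

\begin{cor}\label{cor:fixed}
Let $2<p<\infty$, $0<\theta<\infty$, $r>1/2$ and $d\in\N$. For $n\ge2$, with
constants depending on $p,\theta,r,d$,
\[
 \varrho_n(\B^r_{p,\theta})_{L_2}\asymp n^{-r}(\log n)^{(d-1)(r+1/2-1/\theta)_+}.
\]
\end{cor}

\begin{proof}
Let $b_l\asymp(l+1)^{d-1}$ be the number of indices with $|\bj|=l$, and put
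$\omega_l=2^{-rl}b_l^{1/2-1/\theta}$. Let $m$ be minimal with $2^mb_m\ge2n$. Then
$\omega_m\asymp n^{-r}(\log n)^{(d-1)(r+1/2-1/\theta)}$. The lower bound is
\eqref{gauss} with $b=1$ and with $b=b_m$.

If $r\le1/\theta-1/2$, embed $\B^r_{p,\theta}$ into $\B^r_{p,\theta_1}$ with
$1/\theta_1=r+1/2$ and use Theorem~\ref{thm:main}(i). Otherwise choose
$0<\vartheta_0<1/(2r)<\vartheta_1<1$ with $\vartheta_1(1/\theta-1/2)\le1/2$, and
let $1/p_0=\vartheta_0/p+(1-\vartheta_0)/2$. For $f$ in the unit ball and
$\vartheta\in\{\vartheta_0,\vartheta_1\}$, H\"older's inequality gives
\[
 \sum_{|\bj|=l}2^{l/2}\|f_\bj\|_{p_0}
 \le2^{l/2}\sum_{|\bj|=l}\|f_\bj\|_p^\vartheta\|f_\bj\|_2^{1-\vartheta}
 \le(2^lb_l)^{1/2}\omega_l^\vartheta\|f\|_2^{1-\vartheta}.
\]
Use $\vartheta_0$ for $l\le m$ and $\vartheta_1$ for $l>m$. Both sums over $l$ are
bounded by a multiple of the term with $l=m$. Take $X$ from
Theorem~\ref{thm:ineq} for the space $\B^{1/2}_{p_0,1}$. If $f$ vanishes on $X$,
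then
\[
 \|f\|_2\le Cn^{-1/2}\|f\|_{(p_0)}\le
 C\big(\omega_m^{\vartheta_0}\|f\|_2^{1-\vartheta_0}+\omega_m^{\vartheta_1}\|f\|_2^{1-\vartheta_1}\big),
\]
and so $\|f\|_2\le C\omega_m$.
\end{proof}

We turn to $p=2$. High frequencies are not uniformly small on the unit ball of
$\B^{1/2}_{2,1}$, which is the reason why this space is excluded in \eqref{old}.
They are, however, small in the mean on a random sample.

\begin{theorem}\label{thm:p2}
Let $0<\theta\le1$ and $r=1/\theta-1/2$. For all $n,d\in\N$,
\[
 \varrho_n(\B^r_{2,\theta})_{L_2}\le C(\theta)\Big(\frac{\log(2d)\log^2(2n)}{n}\Big)^r .
\]
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $l_0=\lceil2\log_2(2n)\rceil$, $\cJ=\{\bj:|\bj|<l_0\}$ and
$\xi=3$. We claim that \eqref{goal} holds for $p=2$ and
$\Lambda=C_0\cL\log^2(2n)$ with probability at least $1-2e^{-3}$. Follow the proof
of Theorem~\ref{thm:ineq} with $O_k=\emptyset$ and $E_k=[2n]$ for all $k$. Then no
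splitting is needed, only the first event in \eqref{ev1} is used, and the message
consists of the $Y_k$ alone. Lemma~\ref{lem:comp} with $s=2$ gives
$\sum_kt_k^2\#Y_k\le Cl_0\cL$. By \eqref{code} with $\eta=1/n$ we get
$W\le C\cL\log^2(2n)\le\Lambda/100$. Step 5 is unchanged.

\emph{Step 2.} Let $|\bj|\ge l_0$ and $K_\bj=2^{-|\bj|}D_\bj$. This is a product of
univariate factors bounded by one. If $j_i\ge l_0$ for some $i$, then by
\eqref{dirichlet}
\[
 |K_\bj(\bx)|\le\min\{1,2^{-l_0}\operatorname{dist}(x_i,\Z)^{-1}\}.
\]
Otherwise we can drop factors to get $|K_\bj|\le|K_{\bj'}|$ with
$l_0\le|\bj'|<2l_0$, and $\|K_{\bj'}\|_1\le\|K_{\bj'}\|_2\le2^{-l_0/2}$. So every
$|K_\bj|$ is bounded by one of at most $(2d)^{3l_0}$ functions $w$ with
$0\le w\le1$ and $\int w\le2/n$. For each such $w$ and each $i$,
\[
 \E\exp\Big(\sum_{i'\ne i}w(\bx_i-\bx_{i'})\Big)\le(1+4/n)^n\le e^4 .
\]
By a union bound, with probability at least $3/4$ all absolute row sums of all
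matrices $(K_\bj(\bx_i-\bx_{i'}))_{i,i'}$, $|\bj|\ge l_0$, are at most $Cl_0\cL$.
The same bound then holds for their spectral norms. They are the Gram matrices of
the point evaluations on $V_\bj$ with the norm $2^{|\bj|/2}\|\cdot\|_2$. Hence
$h=\sum_{|\bj|\ge l_0}f_\bj$ satisfies
\[
 \|h\|_X\le C\sqrt{l_0\cL/n}\;\|f\|_{(2)},\qquad\|h\|_2\le2^{-l_0/2}\|f\|_{(2)}.
\]
Applying Step 1 to the real and imaginary parts of $f-h$, we obtain with positive
probability
$\|f\|_2\le100\|f\|_X+C\log(2n)\sqrt{\cL/n}\,\|f\|_{(2)}$ for all $f$.
Lemma~\ref{lem:interp} and \eqref{rad} finish the proof.
\end{proof}

\subsection{Implications for tractability}

Let $n(\varepsilon,d)$ be the least $n\in\N$ with
$\varrho_n(\B^r_{p,\theta})_{L_2}\le\varepsilon$. Theorem~\ref{thm:main} can be
restated as follows.

\begin{cor}
Let $2<p<\infty$, $0<\theta\le1$ and $r=1/\theta-1/2$. For all $d\in\N$ and
$0<\varepsilon<1$,
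\[
 c\,\varepsilon^{-1/r}\le n(\varepsilon,d)\le C\,\varepsilon^{-1/r}\log(2d).
\]
For every $\alpha>0$ there is $\varepsilon_0=\varepsilon_0(p,\theta,\alpha)>0$ such
that $n(\varepsilon,d)\asymp\varepsilon^{-1/r}\log(2d)$, uniformly for
$d^{-\alpha}\le\varepsilon\le\varepsilon_0$.
\end{cor}

\begin{rem*}
This cannot be reached through best $m$-term approximation in $L_\infty$, the route
taken in \cite{MSU}. The function $f(\bx)=2^{-1/2}d^{-1}\sum_i\exp(2\pi\mathrm ix_i)$
has $\|f\|_{(p)}=1$. An $m$-term polynomial $g$ is constant on the subtorus $H$
orthogonal to its frequencies. All but at most $m$ of the summands of $f$ have
mean zero on $H$. Comparing $f(0)$ with the mean of $f$ over $H$ gives
$\|f-g\|_\infty\ge2^{-3/2}(1-m/d)$. So uniform approximation needs a number of
terms proportional to $d$.
\end{rem*}

Finally, the restriction $\theta\le1$ is necessary. The proof uses the square of a
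positive definite kernel, an idea from Vyb\'\i ral's work on the Hilbert space
case \cite{Vy}.

\begin{prop}\label{prop:curse}
Let $1<p<\infty$, $1<\theta\le\infty$ and $r>1/p$. There is $\kappa=\kappa(r,\theta)>1$
such that $\varrho_n(\B^r_{p,\theta})_{L_2}\ge1/3$ for all $n\le\kappa^d/2$.
\end{prop}

\begin{proof}
The unit balls grow with $\theta$, so let $\theta<2$. For $0<\beta\le1/2$ consider
the vectors $v(\bx)=(\beta^{|\bm|}e_\bm(\bx))_{\bm\in\{0,1\}^d}$, which have squared
length $(1+\beta^2)^d$. Given nodes $\bx_1,\dots,\bx_n$, let $a^1,a^2,\dots$ be an
orthonormal basis of the span of the $v(\bx_i)$. Then
\[
 F=(1+\beta^2)^{-d}\sum_i|\langle v(\cdot),a^i\rangle|^2
\]
equals one at all nodes. Bounding each block by the sum of the moduli of its
Fourier coefficients, we find
$\|\,|\langle v,a\rangle|^2\|_{\B^r_{p,\theta}}\le\|\Phi_d(|a|,|a|)\|_{\ell_\theta}$,
where $|a|$ is taken entrywise and
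\[
 \Phi_d(a,b)_\bj=2^{r|\bj|}\sum_{\bm+\bm'\equiv\bj\ (\mathrm{mod}\ 2)}
 \beta^{|\bm|+|\bm'|}a_\bm b_{\bm'},\qquad\bj\in\{0,1\}^d .
\]
This bilinear map from $\ell_2\times\ell_2$ to $\ell_\theta$ is the $d$-th tensor
power of
\[
 \Phi_1(a,b)=\big(a_0b_0+\beta^2a_1b_1,\ 2^r\beta(a_0b_1+a_1b_0)\big).
\]
Its coefficients are non-negative, so the triangle inequality and induction give
$\|\Phi_d\|\le\|\Phi_1\|^d$. For non-negative unit vectors $a,b$ put
$y^2=(a_1^2+b_1^2)/2$. Then
\[
 \|\Phi_1(a,b)\|_{\ell_\theta}^\theta\le1-y^2/2+(2^{r+1}\beta y)^\theta
 \le1+C\beta^{2\theta/(2-\theta)}.
\]
The last exponent exceeds two because $\theta>1$. Hence
$\kappa:=(1+\beta^2)/\|\Phi_1\|>1$ for small $\beta$, and
$\|F\|_{\B^r_{p,\theta}}\le n\kappa^{-d}\le1/2$. The function $1-F$ vanishes at the
nodes, has norm at most $3/2$, and has integral at least $1/2$. Now apply
\eqref{rad}.
\end{proof}

\end{document}
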